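# Minimax width of simultaneous confidence bands for the mean of Gaussian functional data with symmetric outliers

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how narrow a robust simultaneous confidence band for a smooth mean function can be. The clean curves are Gaussian and densely observed, and a proportion ε < 1 of the curves have errors with an arbitrary symmetric distribution. Under regularity conditions on the covariance, we give a variational formula for the asymptotic minimax width of bands of a fixed shape. This width can be approached without knowing the covariance or the exact value of ε. It equals the larger of two benchmarks, the band of an oracle who deletes the outliers and Huber's interval at a single point, up to a remainder of the order of the oracle's pointwise interval. When the first benchmark is at least twice the second, the remainder is exponentially small in the ratio of the oracle's band to that interval. An example shows that both remainders have the correct form. The proofs rest on a sharp determinant inequality for the Fisher information of contaminated normal laws.

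**Keywords** Confidence band · Functional data analysis · Robust statistics · Minimax lower bound · Fisher information · M-estimator

## 1 Introduction

A simultaneous confidence band (SCB) is a standard way to report the uncertainty in an estimated mean curve. For dense functional data without outliers, Degras (2011) and Cao et al. (2012) constructed SCBs of width of order $n^{-1/2}$ from $n$ curves. A few atypical curves can make these bands uninformative.

Lima et al. (2019) addressed this with a B-spline M-estimator, for instance with Huber's loss. They proved consistency and pointwise asymptotic normality, and proposed a robust SCB. Their peak, bump and step outliers have amplitudes of random sign. Such symmetric outliers cause no bias, so root-$n$ inference remains possible, and the question is how much width they must cost. Later work obtained optimal $L^2$ rates for spline M-estimators (Kalogridis and Van Aelst 2023) and treated multidimensional domains (Kalogridis et al. 2026). Novikov et al. (2023) obtained rates for robust location estimation under high-dimensional symmetric laws. These results concern rates and do not identify the smallest width of a band.

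For a scalar location, Huber (1964) found the exact cost of symmetric contamination. Least informative distributions for multivariate location were studied by Collins and Wiens (1985); see also Huber and Ronchetti (2009, Chap. 8). In the related problem of denoising block-sparse vectors, Donoho et al. (2013) showed that James–Stein shrinkage approaches the oracle risk per coordinate as the blocks grow. These are the closest results that we know. They deal with spherical models or with averages over coordinates.

A band requires more, because its width can be dominated by one direction and the outliers may concentrate on that direction. Write $S$ for the factor by which simultaneity widens a pointwise interval, and $R$ for the factor by which Huber's interval exceeds that of an oracle who deletes the outliers. Applying Huber's bound in every direction gives the product $SR$.

We make two main contributions, under the assumptions of Sect. 2.1. First, we prove inequalities for the whole spectrum of the Fisher information of a contaminated normal law. They show that outliers which destroy information in one direction must supply information in most of the others. Second, we characterize the minimax width and prove that the correct factor is
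$$\max(S,R)+O(1),$$
uniformly in the covariance function and in $\varepsilon\in(0,1)$. If $S\ge 2R$, the factor exceeds $S$ by an amount exponentially small in $S$. In contrast, the worst-case uniform error of the B-spline Huber estimator is not of order $n^{-1/2}$.

Section 2 gives the model, the band and the theorems. Section 3 contains two examples, and Sect. 4 discusses limitations. All proofs are in the Appendix.

## 2 Main results

### 2.1 Model

As in Lima et al. (2019), we observe
$$Y_{ij}=m(j/N)+e_{ij},\qquad 1\le i\le n,\quad 1\le j\le N. \tag{1}$$
The vectors $(e_{i1},\dots,e_{iN})$ are independent with law $\beta P_0+\varepsilon Q$, where $0<\varepsilon<1$ and $\beta=1-\varepsilon$. Here $P_0$ is the law of $\{G(j/N)+\tau\zeta_j\}_{j\le N}$, where $G$ is a centered continuous Gaussian process on $[0,1]$ and the $\zeta_j$ are i.i.d. standard normal, independent of $G$. The outlier law $Q$ is any law on $\mathbb R^N$ invariant under $e\mapsto-e$. It need not have moments and may change with $n$. This includes the peak, bump and step outliers of Lima et al. (2019) when each curve is contaminated independently.

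Let $H$ be the reproducing kernel Hilbert space of $G$, with norm $|\cdot|_H$. For constants $L\ge2$ and $0<\gamma\le1$ we use the following assumptions.

(B1) $N\ge n^{1/3}$, $m\in C^2[0,1]$ and $\|m''\|_\infty\le L$.

(B2) $\mathbb EG(x)^2\le L^2$, $\mathbb E\{G(x)-G(y)\}^2\le L^2|x-y|^{2\gamma}$, $0\le\tau\le L$ and $\beta\ge1/L$.

(B3) $H\cap C^2[0,1]$ is dense in $H$.

Assumption (B1) follows, for some $L$ and large $n$, from Assumptions (A1) and (A2) of Lima et al. (2019). Assumption (B2) allows rough paths and a majority of outliers. Assumption (B3) is used only for lower bounds. It holds whenever the eigenfunctions of the covariance are $C^2$, as for Brownian motion and for the simulation model of Lima et al. (2019).

### 2.2 The minimax width and two benchmarks

Fix $\alpha\in(0,1)$ and a seminorm $\|\cdot\|\le\|\cdot\|_\infty$ on $C[0,1]$. A band of half-width $w$ is a set $\{u:\sqrt n\|u-\tilde m\|\le w\}$. The supremum norm gives bands of constant width, and weighted supremum norms give other fixed shapes. The *minimax half-width* is
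$$w^*=\inf\Big\{w:\ \liminf_{n\to\infty}\,\inf_{m,Q}P\big(\sqrt n\|\tilde m_n-m\|\le w\big)\ge1-\alpha\ \text{ for some estimators }\tilde m_n\Big\}.$$
The estimators take values in $C[0,1]$ and may use $\varepsilon$, $\tau$ and the law of $G$. The inner infimum is over all $m$ satisfying (B1) and all symmetric $Q$.

Let $\phi_d$ be the standard normal density on $\mathbb R^d$, let $\Phi$ be the normal distribution function, and put $z=\Phi^{-1}(1-\alpha/2)$. For a centered continuous Gaussian process $X$, let $q(X)$ be the smallest $t$ with $P(\|X\|\le t)\ge1-\alpha$. Put $\sigma=\max\{\|h\|:|h|_H\le1\}$ and assume $\sigma>0$. For the supremum norm, $\sigma^2=\max_x\mathbb EG(x)^2$. Let $c_\varepsilon$ be Huber's constant, defined by
$$2\phi_1(c_\varepsilon)/c_\varepsilon-2\Phi(-c_\varepsilon)=\varepsilon/(1-\varepsilon), \tag{2}$$
and set
$$w_0=\frac{z\sigma}{\sqrt\beta},\qquad S=\frac{q(G)}{z\sigma}\ge1,\qquad R=R(\varepsilon)=\{2\Phi(c_\varepsilon)-1\}^{-1/2}>1 .$$

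For the supremum norm these quantities have a simple meaning. An oracle who keeps only the clean curves has an interval of half-width $w_0$ at the point of largest variance, and a band of half-width $Sw_0$. Huber's minimax interval at that point has half-width $Rw_0$.

### 2.3 Fisher information under symmetric contamination

Let $\mathcal F_d=\mathcal F_d(\beta)$ be the set of even probability densities $f\ge\beta\phi_d$ with $\sqrt f$ in the Sobolev space $W^{1,2}(\mathbb R^d)$. The information matrix $I(f)=4\int\nabla\sqrt f\,(\nabla\sqrt f)^{\mathrm T}$ is positive definite. Define
$$V_k=\sup_{g\in\mathcal F_k}\frac{k}{\operatorname{tr}I(g)},\qquad \kappa_k=\mathbb E\big[(2-\chi_k^2/k)\,1\{\chi^2_k\le2k-4\}\big]\quad(k\ge3).$$
Huber (1964) proved that $V_1=R^2/\beta$ and that this supremum is attained. The $N(0,\beta^{-2})$ density belongs to $\mathcal F_1$, so $R\ge\beta^{-1/2}$.

**Theorem 1** (Information inequalities) *Let $f\in\mathcal F_d$, and let $v_1\ge\dots\ge v_d$ be the eigenvalues of $I(f)^{-1}$.*

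*(a) For $k\le d$ we have $v_1\cdots v_k\le V_k^k$, and $V_k^k$ is the supremum of this product over $\mathcal F_d$.*

*(b) If $d\ge2$, then $v_1\sqrt{v_2}\le81\beta^{-2}$.*

*(c) There is an absolute constant $C_0$ such that, for $3\le k\le d$ and every $\varepsilon\in(0,1)$,*
$$\prod_{j\le k}(\beta v_j)\le\kappa_k^{-k}\le e^{\vartheta_k},\qquad \vartheta_k=C_0(2/e)^{k/2}.$$

*Remark 1* The oracle has variance $1/\beta$ in every direction. Part (c) gives $\beta v_k\le1/\kappa_k$, so that
$$\beta v_3<1.42,\qquad \beta v_4<1.16,\qquad \beta v_{10}<1.01$$
in every dimension and at every contamination proportion. On the other hand, $\beta v_1$ can be as large as $R^2\ge1/\beta$. Symmetric outliers can therefore seriously damage at most two directions.

### 2.4 A band that approaches the minimax width

Define
$$\bar w=\sup\Big\{q\Big(\sum_{j\le d}Z_jh_j\Big):\ d\ge1,\ h_1,\dots,h_d\text{ orthonormal in }H,\ f\in\mathcal F_d,\ Z\sim N(0,I(f)^{-1})\Big\}. \tag{3}$$

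Let $T_l=\{k2^{-l}:0\le k\le2^l\}$, and let $\Pi_l$ denote piecewise linear interpolation of values on $T_l$. For $t\in T_l\setminus T_{l-1}$ put
$$\Lambda_t(x)=(1-2^l|x-t|)_+,\qquad \Delta_tu=u(t)-\{u(t-2^{-l})+u(t+2^{-l})\}/2 .$$
Then $\Pi_Ju=\Pi_\ell u+\sum_{t\in T_J\setminus T_\ell}(\Delta_tu)\Lambda_t$ for $\ell\le J$. We choose $J$ by $n^{0.3}\le2^J<2n^{0.3}$. Below, $\mathbb I$ is an identity matrix and $D\psi$ is the Jacobian of $\psi$.

**Algorithm 1** Robust SCB for the mean function

*Input:* the data; a level $\ell$, with $d=2^\ell+1$; an odd vector-valued Schwartz function $\psi$ on $\mathbb R^d$; constants $\lambda,\eta,\delta>0$.

1. For $t\in T_J$, let $\tilde Y_i(t)$ be the value at $t$ of the least-squares line through the points $(j/N,Y_{ij})$ with $|j/N-t|\le2^{-J}$.
2. For $t\in T_J\setminus T_\ell$, let $\hat\Delta_t$ be the median of $\Delta_t\tilde Y_1,\dots,\Delta_t\tilde Y_n$.
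3. Let $\tilde\theta$ be the coordinatewise median of the vectors $\tilde Y_i|_{T_\ell}$, and let $r_i=\tilde Y_i|_{T_\ell}-\tilde\theta$. Compute
$$\hat A=\frac1n\sum_iD\psi(r_i),\qquad \hat B=\frac1n\sum_i\psi(r_i)\psi(r_i)^{\mathrm T}+\lambda\mathbb I,\qquad \hat\Gamma=(\hat A^{\mathrm T}\hat B^{-1}\hat A)^{-1},$$
with $\hat\Gamma=0$ if the inverse does not exist. Put $\hat\theta=\tilde\theta+\hat\Gamma\hat A^{\mathrm T}\hat B^{-1}n^{-1}\sum_i\psi(r_i)$.
4. Compute $\hat q=q(\Pi_\ell Z)$ for $Z\sim N(0,\hat\Gamma+\eta\mathbb I)$.

*Output:* the center $\check m=\Pi_\ell\hat\theta+\sum_t\hat\Delta_t\Lambda_t$ and the half-width $\hat w=(1+\delta)\hat q+2\delta$.

Step 3 uses the idea of adaptive estimation of a center of symmetry (Stone 1975; Bickel 1982), in the moment form of Newey (1988).

**Theorem 2** (Exact minimax width) *(a) For each $\delta\in(0,1]$ there are inputs $\ell,\psi,\lambda,\eta$, depending only on $\alpha,\delta,L,\gamma$, such that under (B1) and (B2)*
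$$\liminf_{n\to\infty}\,\inf_{m,Q}P\big(\sqrt n\|\check m-m\|\le\hat w\big)\ge1-\alpha,\qquad \sup_{m,Q}P\big(\hat w>(1+\delta)^2\bar w+4\delta\big)\to0 .$$

*(b) Under (B1)–(B3), $w^*=\bar w$.*

### 2.5 The size of the minimax width

**Theorem 3** (Maximum law) *There is a constant $C$, depending only on $\alpha$, such that under (B1)–(B3)*
$$\max(S,R)\le\frac{w^*}{w_0}\le\max(S,R)+C. \tag{4}$$
*If $S\ge2R$, then*
$$S\le\frac{w^*}{w_0}\le S+Ce^{-S/C}. \tag{5}$$

*Remark 2* The constant does not depend on $G$, $\varepsilon$, $L$, $\gamma$ or the seminorm. Hence $w^*$ is asymptotic to the larger benchmark along every sequence of models with $\max(S,R)\to\infty$. For a fixed process and $\varepsilon\to1$, the whole band is asymptotically no wider than Huber's interval at one point. For fixed $\varepsilon$ and large $S$, being told which curves are outliers would shorten the band by only an exponentially small amount.

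## 3 Examples

Both examples use the supremum norm.

### 3.1 The remainders cannot be removed

Let $u_1,\dots,u_M$, $M\ge2$, be smooth functions with disjoint supports, values in $[0,1]$ and maximum 1. For $S_0>1$ and independent standard normal $\xi_k$, let
$$G=\xi_0+\frac{(S_0-1)z}{\sqrt{2\log M}}\sum_{k=1}^M\xi_ku_k .$$
This process is a random level plus small local fluctuations. It satisfies (B3), and (B2) for some $L$.

**Proposition 1** *As $M\to\infty$ we have $S\to S_0$, and the following hold.*

*(a) If $S_0=R$, then $\liminf_M\{w^*/w_0-\max(S,R)\}\ge1-\sqrt{1-\varepsilon}$.*

*(b) If $2S_0\ge c_\varepsilon^2$, then $\liminf_M\{w^*/w_0-S\}\ge\Phi(-\sqrt{2S_0})/2$.*

By (a), the remainder in (4) need not vanish as $\max(S,R)\to\infty$. The bound in (b) is $e^{-(1+o(1))S_0}$, so the exponent in (5) has the right order.

### 3.2 The B-spline M-estimator

The estimator $\hat m$ of Lima et al. (2019) is a spline of fixed order $p\ge2$ with $N_m$ equally spaced interior knots. With score function $\psi_0$, it satisfies
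$$\sum_{i,j}\psi_0\{Y_{ij}-\hat m(j/N)\}B(j/N)=0\quad\text{for each B-spline }B\text{ in the basis}. \tag{6}$$

**Proposition 2** *Let $\psi_0$ be odd, Lipschitz and not identically zero. Suppose that $N_m\to\infty$, $N_m\le n^{1/3}$ and $N_m=o(N)$. For each $\varepsilon\in(0,1)$ there are $c>0$ and symmetric outlier laws $Q=Q_n$ in model (1) for which*
$$P\big(\sqrt n\|\hat m-m\|_\infty\ge c\sqrt{\log N_m}\big)\to1 .$$

These conditions cover Huber's score and the knot numbers allowed by Assumption (A1) of Lima et al. (2019). Their $L^2$ and pointwise theorems are not contradicted. However, a band centered at $\hat m$ and valid for all symmetric $Q$ has unbounded worst-case half-width, whereas $w^*<\infty$.

## 4 Discussion

We have found how far robust SCBs for Gaussian functional data can be shortened when the outliers are symmetric. Up to the remainders in Theorem 3, one pays only the larger of the prices of simultaneity and robustness.

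The results have several limits. They are first-order statements, with $n\to\infty$ before any other limit. The constant $C$ has not been optimized, so Theorem 3 is informative mainly when $S$ or $R$ is large; Theorem 2 and the bounds in Remark 1 have no such restriction. The function $\psi$ in Algorithm 1 is obtained by compactness, and we make no claim about finite-sample performance. Finally, a fixed positive fraction of the curves must be entirely clean. This excludes contamination drawn independently at each design point.

## Appendix: Proofs

We write $\phi_{d,s}$ for the $N(0,s^2\mathbb I)$ density and $\preceq$ for the order of positive semidefinite matrices. The definition of $I(\cdot)$ extends to nonnegative functions of any finite mass. It is homogeneous, and $I(p_1+p_2)\preceq I(p_1)+I(p_2)$ by the Cauchy–Schwarz inequality.

### A.1 Proof of Theorem 1

**Lemma 1** *Let $f\in\mathcal F_d$, let $U$ be a $k\times d$ matrix with orthonormal rows, and let $f_U$ be the image density under $U$. Then $f_U\in\mathcal F_k$ and $UI(f)^{-1}U^{\mathrm T}\preceq I(f_U)^{-1}$.*

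*Proof* A density $g$ has $\sqrt g\in W^{1,2}$ if and only if $\|\sqrt g(\cdot+a)-\sqrt g\|_2=O(|a|)$. In that case
$$a^{\mathrm T}I(g)a=\lim_{t\to0}4t^{-2}\|\sqrt g(\cdot+ta)-\sqrt g\|_2^2 .$$
The Hellinger distance does not increase under $U$. Hence $f_U\in\mathcal F_k$ and $U^{\mathrm T}I(f_U)U\preceq I(f)$. This says that $I(f_U)^{1/2}UI(f)^{-1/2}$ has operator norm at most 1. The same holds for its transpose, which is the claim. ∎

*Part (a).* Let the rows of $U$ be eigenvectors for $v_1,\dots,v_k$, and put $g=f_U$. Lemma 1 gives $v_1\cdots v_k\le1/\det I(g)$.

We use the argument behind the $L^2$ case of the affine Pólya–Szegő principle (Lutwak et al. 2002; Cianchi et al. 2009). Let $A=\{\det I(g)\}^{1/(2k)}I(g)^{-1/2}$, so that $\det A=1$. The density $g\circ A$ has information matrix $AI(g)A=\{\det I(g)\}^{1/k}\mathbb I$. Let $g^*$ be its symmetric decreasing rearrangement. Rearrangement preserves order, and $\phi_k\circ A$ is equimeasurable with $\phi_k$. Hence $g^*\ge\beta\phi_k$.

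The Pólya–Szegő inequality states that rearrangement does not increase $\int|\nabla u|^2$ for $0\le u\in W^{1,2}$ (Lieb and Loss 2001, Chap. 7). With $u=\sqrt{g\circ A}$ it gives $g^*\in\mathcal F_k$ and
$$k/V_k\le\operatorname{tr}I(g^*)\le k\{\det I(g)\}^{1/k}.$$
This proves the bound.

By the same inequality, $V_k$ is approached by spherical densities $g$, for which $I(g)$ is a multiple of $\mathbb I$. The products $g\otimes\phi_{d-k}$ show that the bound is sharp.

*Part (b).* Take $g$ as above with $k=2$, so that $I(g)\preceq\operatorname{diag}(1/v_1,1/v_2)$. Put $a(x)=\{\int_0^1g(x,y)\,dy\}^{1/2}$. The triangle inequality in $L^2$ gives $\|a(\cdot+t)-a\|_2\le|t|/(2\sqrt{v_1})$. Thus $a\in W^{1,2}$, and its continuous version satisfies
$$|a(x)-a(0)|\le\{|x|/(4v_1)\}^{1/2},\qquad a(0)^2\ge\beta\phi_1(0)\{\Phi(1)-1/2\}\ge\beta/9 .$$
It follows that $a\ge\sqrt\beta/6$ on $|x|\le\beta v_1/9$, and so $\int a^2\ge\beta^2v_1/162$.

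The second marginal $g_2$ has information at most $1/v_2$ by Lemma 1. Therefore
$$\int a^2=\int_0^1g_2\le\sup g_2\le\frac12\int|g_2'|\le\frac1{2\sqrt{v_2}} .$$
Combining the two bounds gives (b).

*Part (c).* Let $F(x)=x\min\{1,(2k-4)/|x|^2\}$. This is the positive-part James–Stein field with twice the usual constant; compare Stein (1981). It is bounded and Lipschitz, and almost everywhere
$$2\operatorname{div}F-|F|^2=(2k-|x|^2)\,1\{|x|^2\le2k-4\}\ge0 .$$
For $g\in\mathcal F_k$, expand $\int|2\nabla\sqrt g+F\sqrt g|^2\ge0$ and integrate by parts to get
$$\operatorname{tr}I(g)\ge\int(2\operatorname{div}F-|F|^2)\,g\ge\beta k\kappa_k .$$
Hence $\beta V_k\le1/\kappa_k$, and (a) gives the first inequality.

Next, $\mathbb E(2-\chi_k^2/k)=1$ and $\mathbb Ee^{\chi_k^2/4}=2^{k/2}$. Therefore
$$1-\kappa_k\le(4/k)P(\chi_k^2>2k-4)\le(4e/k)(2/e)^{k/2}.$$
Since $\kappa_k>0$ for every $k\ge3$, the second inequality follows. ∎

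### A.2 Gaussian quantiles

We use the following facts, valid for any continuous seminorm. For (G1)–(G4) see Bogachev (1998). The process $X$ is centered Gaussian.

(G1) For orthonormal $h_1,\dots,h_d\in H$ we have $G=\sum_j\xi_jh_j+G^\perp$. The $\xi_j$ are i.i.d. standard normal, and $G^\perp$ is centered Gaussian and independent of them. For a complete system, the series converges uniformly to $G$ almost surely.

(G2) (Anderson) Adding an independent term to $X$ makes $\|X\|$ stochastically larger.

(G3) (Isoperimetry) $P(\|G\|\le q(G)+\sigma s)\ge\Phi\{\Phi^{-1}(1-\alpha)+s\}$ for $s\ge0$.

(G4) (Cameron–Martin) $P(\|G+h\|\le t)\ge e^{-|h|_H^2/2}P(\|G\|\le t)$ for $h\in H$.

(G5) (Latała and Oleszkiewicz 1999) $P(\|X\|\le tq(X))\ge2\Phi(tz)-1$ for $t\ge1$. In particular, $\mathbb E\|X\|\le(1+1/z)q(X)$.

By the portmanteau theorem, $q$ is lower semicontinuous under convergence in distribution.

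**Lemma 2** *Let $X=\sum_{j\le d}\sqrt{\mu_j}\,\xi_jh_j$, with $\xi_j,h_j$ as in (G1) and $\mu_1\ge\dots\ge\mu_d>0$. Put $\mu_j=0$ for $j>d$ and $r=q(X)/(z\sigma)$. There is $C_1=C_1(\alpha)$ such that, for all $\nu>0$,*
$$r\le\sqrt\nu\,S+C_1\nu^{-1/2}\sum_j(\mu_j-\nu)_+, \tag{7}$$
$$r\le\sqrt{\mu_1}+C_1\big(\sqrt{\mu_2}+S\sqrt{\mu_3}\big). \tag{8}$$

*Proof* Choose $c=c(\alpha)>0$ so that both $\Phi\{\Phi^{-1}(1-\alpha)+s\}$ and $2\Phi(z+s)-1$ are at least $1-\alpha+c\min(s,1)$ for all $s\ge0$.

For (7), scaling reduces the claim to $\nu=1$. Let $X'=\sum_j(\mu_j-1)_+^{1/2}\xi_j'h_j$, with i.i.d. standard normal $\xi'_j$ independent of $G$. Put $T=\mathbb E|X'|_H^2=\sum_j(\mu_j-1)_+$. By (G1) and (G2), $q(X)\le q(G+X')$. If $T\le c$, then (G4) and (G3) give
$$P\big(\|G+X'\|\le q(G)+\sigma T/c\big)\ge(1-\alpha+T)-T/2\ge1-\alpha .$$
If $T>c$, use $P(\|G\|\le q(G)+\sigma)\ge1-\alpha+c$ and $P(\|X'\|>\sigma\sqrt{T/c})\le c$. In both cases $q(X)\le q(G)+2\sigma T/c$.

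For (8), write $\|X\|\le\sigma\sqrt{\mu_1}(|\xi_1|+W)$, where $\sigma\sqrt{\mu_1}\,W=\|\sum_{j\ge2}\sqrt{\mu_j}\xi_jh_j\|$. By (G1) and (G2),
$$\sigma\sqrt{\mu_1}\,\mathbb EW\le\sigma\sqrt{\mu_2}+\sqrt{\mu_3}\,\mathbb E\|G\| .$$
Let $s=\mathbb EW/c$. The distribution function of $|\xi_1|$ is 1-Lipschitz, and $W$ is independent of $\xi_1$. Hence
$$P(|\xi_1|+W\le z+2s)\ge2\Phi(z+s)-1-\min\{\mathbb EW,P(W>s)\}.$$
The minimum is at most $c\min(s,1)$, so the right side is at least $1-\alpha$. Thus $q(X)\le\sigma\sqrt{\mu_1}(z+2s)$, and (G5) completes the proof. ∎

### A.3 Proof of Theorem 2

Let $V^*$ be the value of $V_1$ at $\beta=1/L$. By Theorem 1(a), $I(f)^{-1}\preceq V^*\mathbb I$ for all $f\in\mathcal F_d(\beta)$ with $\beta\ge1/L$.

Let $\mathcal K$ be the set of triples $(P,\beta,\Sigma)$ such that $P$ is a symmetric measure on $\mathbb R^d$ of mass at most 1, $\beta\in[1/L,1]$, $\Sigma\succeq0$ has diagonal entries at most $L^2$, and $P\ge\beta N(0,\Sigma)$. With the vague topology for $P$, this set is compact. For a Schwartz function $\psi$ and $\lambda>0$, the matrices
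$$A(P)=\int D\psi\,dP,\qquad B(P)=\int\psi\psi^{\mathrm T}dP+\lambda\mathbb I$$
are continuous on $\mathcal K$.

**Lemma 3** *Given $d$, $L$ and $\eta>0$, there are an odd vector-valued Schwartz function $\psi$ and $\lambda>0$ with the following property. For every $(P,\beta,\Sigma)\in\mathcal K$, the matrix $A(P)$ has rank $d$, and for some $f\in\mathcal F_d(\beta)$,*
$$\Gamma(P):=\{A(P)^{\mathrm T}B(P)^{-1}A(P)\}^{-1}\preceq\Sigma^{1/2}I(f)^{-1}\Sigma^{1/2}+\eta\mathbb I .$$

*Proof* First fix a triple. Put
$$p=P*\phi_{d,s},\qquad \bar p=p+\Big(1-\int p\Big)\phi_{d,s'},\qquad \Sigma_s=\Sigma+s^2\mathbb I .$$
Then $0\prec I(p)\preceq s^{-2}\mathbb I$ and $I(\bar p)\preceq I(p)+s'^{-2}\mathbb I$. The image $f$ of $\bar p$ under $\Sigma_s^{-1/2}$ lies in $\mathcal F_d(\beta)$, and $I(\bar p)^{-1}=\Sigma_s^{1/2}I(f)^{-1}\Sigma_s^{1/2}$. Since $I(f)^{-1}\preceq V^*\mathbb I$, taking first $s$ small and then $s'$ large gives
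$$I(p)^{-1}\prec\Sigma^{1/2}I(f)^{-1}\Sigma^{1/2}+\eta\mathbb I .$$

Approximate the odd function $-\nabla p/p$ in $L^2(p)$ by an odd, smooth, compactly supported $\chi$. Both $\int(D\chi)p$ and $\int\chi\chi^{\mathrm T}p$ then approach $I(p)$. For $\psi=\chi*\phi_{d,s}$ we have $A(P)=\int(D\chi)p$, and $\int\psi\psi^{\mathrm T}dP\preceq\int\chi\chi^{\mathrm T}p$ by Jensen's inequality. For a close approximation and small $\lambda$, therefore, $A(P)$ is invertible and
$$A(P)^{-1}B(P)A(P)^{-\mathrm T}\prec\Sigma^{1/2}I(f)^{-1}\Sigma^{1/2}+\eta\mathbb I. \tag{9}$$

With the same $\psi$ and $\lambda$, (9) persists for all nearby triples $(P',\beta',\Sigma')$, for some $f'\in\mathcal F_d(\beta')$. If $\beta'\le\beta$, take $f'=f$. Otherwise take $f'=(1-t)f+t\phi_d$ with $t=(\beta'-\beta)/(1-\beta)$, and use $I(f')\preceq I(f)+t\mathbb I$.

Cover $\mathcal K$ by finitely many such neighborhoods. Stack their functions into one vector $\psi$ and take the smallest $\lambda$. By the Gauss–Markov inequality, $\Gamma(P)\preceq MB(P)M^{\mathrm T}$ whenever $MA(P)=\mathbb I$. Choosing $M$ to select and invert the appropriate block proves the lemma. ∎

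We now prove part (a) in five steps. Here $C$ denotes constants depending only on $L$ and $\gamma$, and $n$ is large.

*Step 1: smoothing.* Let $b=2^{-J}$ and $\gamma'=\min(\gamma,1/18)$. By (B1), $Nb\ge b^{-1/9}/4$. The local least-squares weights reproduce linear functions and are bounded by $C/(Nb)$. At most $2Nb+1$ of them are nonzero.

Write $\tilde Y_i=m_n+E_i$, where $m_n$ is the smoothed mean. Then
$$\|\Pi_Jm_n-m\|_\infty\le Cb^2=o(n^{-1/2}).$$
The law of $E_i$ is symmetric and is at least $\beta$ times the law of the smoothed clean error $G_n$. This error is Gaussian, and for $t\in T_J$,
$$\mathbb E\{G_n(t)-G(t)\}^2\le C\{b^{2\gamma}+(Nb)^{-1}\}\le Cb^{2\gamma'}. \tag{10}$$
Hence, for $t\in T_l\setminus T_{l-1}$ and $l\le J$, the standard deviation of $\Delta_tG_n$ is at most $s_l=C2^{-l\gamma'}$.

*Step 2: choice of inputs.* Let $\omega=2\Phi\{(1+\delta)z\}-1-(1-\alpha)>0$. Choose $\ell$ so large that
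$$\sum_{l>\ell}2^le^{-2l^2}\le\omega,\qquad 3L\sum_{l>\ell}ls_l\le\frac\delta2,\qquad \sqrt{V^*}\,\mathbb E\|G-\Pi_\ell G\|_\infty\le\frac{\omega\delta}2 .$$
The last expectation is at most $C\sum_{l>\ell}2^{-l\gamma}\sqrt l$, so one $\ell$ serves for all $G$ satisfying (B2). Choose $\eta$ with $\sqrt{3\eta d}\le\omega\delta/2$, and take $\psi,\lambda$ from Lemma 3.

*Step 3: medians.* Suppose a symmetric law on $\mathbb R$ dominates $\beta N(0,s'^2)$, where $s'\le s$. For $0<x\le1$ it gives mass at most $1/2-\beta x/3$ to $(sx,\infty)$. By Hoeffding's inequality, the median of $n$ draws satisfies
$$P(|\text{median}|>sx)\le2\exp(-2n\beta^2x^2/9). \tag{11}$$
Apply this with $s=s_l$ and $x=3Ll/\sqrt n$ to the $2^{l-1}$ coefficients at each level $\ell<l\le J$. The hat functions at one level do not overlap. Together with the bias bound, this shows that with probability at least $1-\omega$,
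$$\sqrt n\,\|\check m-m-\Pi_\ell(\hat\theta-\theta_n)\|_\infty\le\delta,\qquad \theta_n=m_n|_{T_\ell}. \tag{12}$$
Inequality (11) also gives $\tilde\theta-\theta_n=O_P(n^{-1/2})$, uniformly in $m$ and $Q$.

*Step 4: coverage.* It suffices to consider an arbitrary sequence of pairs $(m,Q)$, and a subsequence along which the law of $E_i|_{T_\ell}$ converges vaguely to some $P_\infty$. By (10), $(P_\infty,\beta,\Sigma)\in\mathcal K$, where $\Sigma$ is the covariance of $G|_{T_\ell}$. Let $A,B,\Gamma$ be the corresponding matrices.

The function $\psi$ and its derivatives are bounded, so $(\hat A,\hat B,\hat\Gamma)\to(A,B,\Gamma)$ in probability. Taylor's formula and the identity $\hat\Gamma\hat A^{\mathrm T}\hat B^{-1}\hat A=\mathbb I$ give
$$\sqrt n(\hat\theta-\theta_n)=\hat\Gamma\hat A^{\mathrm T}\hat B^{-1}n^{-1/2}\sum_i\psi(E_i|_{T_\ell})+o_P(1).$$
The summands are bounded, and they are centered because $\psi$ is odd. By Lindeberg's theorem the limit is centered normal, with covariance
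$$\Gamma A^{\mathrm T}B^{-1}(B-\lambda\mathbb I)B^{-1}A\Gamma\preceq\Gamma .$$
Let $q_0=q(\Pi_\ell Z)$ for $Z\sim N(0,\Gamma)$. By (G2) and (G5),
$$\liminf P\big(\sqrt n\|\Pi_\ell(\hat\theta-\theta_n)\|<(1+\delta)q_0+\delta\big)\ge1-\alpha+\omega .$$
With probability tending to one,
$$\Gamma\preceq\hat\Gamma+\eta\mathbb I\preceq\Gamma+2\eta\mathbb I, \tag{13}$$
and then $\hat q\ge q_0$. With (12), this proves the coverage statement.

*Step 5: width.* Let $f$ be given by Lemma 3 for $(P_\infty,\beta,\Sigma)$. Let the rows of $U$ be an orthonormal basis of the range of $\Sigma$. Then $G|_{T_\ell}=\Sigma^{1/2}U^{\mathrm T}\xi$ for a standard normal vector $\xi$ that is linear in $G|_{T_\ell}$. The functions $h_j=\mathbb E(\xi_jG)$ are orthonormal in $H$.

Put $X=\sum_jZ_jh_j$ with $Z\sim N(0,I(f_U)^{-1})$, or $X=0$ if $\Sigma=0$. Then $q(X)\le\bar w$. By Lemma 1,
$$\operatorname{Cov}(X|_{T_\ell})=\Sigma^{1/2}U^{\mathrm T}I(f_U)^{-1}U\Sigma^{1/2}\succeq\Sigma^{1/2}I(f)^{-1}\Sigma^{1/2}.$$
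On the event (13) we therefore have $\hat\Gamma+\eta\mathbb I\preceq\operatorname{Cov}(X|_{T_\ell})+3\eta\mathbb I$. So $\hat q\le q(\Pi_\ell X+\sqrt{3\eta}\,\Pi_\ell\xi')$, where $\xi'$ is an independent standard normal vector.

The seminorm of the last process is at most $\|X\|+W$, where $W=\|X-\Pi_\ell X\|_\infty+\sqrt{3\eta}\,|\xi'|$. By (G1), (G2) and Step 2,
$$\mathbb EW\le\sqrt{V^*}\,\mathbb E\|G-\Pi_\ell G\|_\infty+\sqrt{3\eta d}\le\omega\delta .$$
Now (G5) and Markov's inequality give $\hat q\le(1+\delta)\bar w+\delta$. Hence $\hat w\le(1+\delta)^2\bar w+4\delta$. This proves (a), and also $w^*\le\bar w$.

*Part (b).* Let $0\le w<\bar w$. Choose $d$, $f$ and $h_1,\dots,h_d$ in (3) with $q(\sum_jZ_jh_j)>w$. By (B3), Gram–Schmidt orthonormalization and lower semicontinuity, we may take the $h_j$ in $C^2$. Write
$$m_\theta=\sum_j\theta_jh_j,\qquad \nu=N(0,I(f)^{-1}),\qquad \mathcal B=\{\theta\in\mathbb R^d:\|m_\theta\|\le w\}.$$
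Then $\nu(\mathcal B)<1-\alpha$.

Let $Q$ be obtained from $P_0$ by giving the vector $\xi$ in (G1) the even density $(f-\beta\phi_d)/\varepsilon$. Give $\theta$ the uniform prior on a ball about 0 so small that $m_\theta$ satisfies (B1). When $m=m_\theta$, the data are a function of an i.i.d. sample from $f(\cdot-\theta)$ and of independent variables whose law does not involve $\theta$. We condition on all these variables.

The location family is differentiable in quadratic mean, and coordinatewise medians provide uniformly consistent tests. The Bernstein–von Mises theorem (van der Vaart 1998, Theorem 10.1) therefore applies at each interior $\theta$. It states that the posterior of $\sqrt n\theta$ is within $o_P(1)$, in total variation, of a translate of $\nu$.

For any estimator $\tilde m_n$, the set $\mathcal C=\{t:\|\sqrt n\tilde m_n-m_t\|\le w\}$ is closed and convex, and $(\mathcal C-\mathcal C)/2\subset\mathcal B$. Since $\nu$ is symmetric and log-concave, for every $a$,
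$$\nu(\mathcal C-a)=\{\nu(\mathcal C-a)\,\nu(a-\mathcal C)\}^{1/2}\le\nu(\mathcal B).$$
By dominated convergence, the prior average of $P(\sqrt n\|\tilde m_n-m_\theta\|\le w)$ has upper limit at most $\nu(\mathcal B)<1-\alpha$. Hence $w^*\ge w$. ∎

### A.4 Proof of Theorem 3

By Theorem 2 it suffices to bound $\bar w$.

*Lower bound.* In (3), take $d=1$, $\|h_1\|=\sigma$ and Huber's least informative density. This gives $\bar w\ge z\sigma\sqrt{V_1}=Rw_0$.

Next take $f=\beta\phi_d+\varepsilon\phi_{d,s}$, for which $I(f)\preceq(\beta+s^{-2})\mathbb I$. Let $s\to\infty$, and let the $h_j$ exhaust a basis of $H$. By (G1), (G2) and lower semicontinuity, $\bar w\ge q(G)/\sqrt\beta=Sw_0$.

*Upper bounds.* Fix a term in (3), and rotate the $h_j$ so that $I(f)$ is diagonal. The term divided by $w_0$ is the number $r$ of Lemma 2, with $\mu_j=\beta v_j$. Theorem 1 and $R\ge\beta^{-1/2}$ give
$$\mu_1\le R^2,\qquad \mu_1\sqrt{\mu_2}\le81R,\qquad \mu_1\cdots\mu_k\le e^{\vartheta_k}\quad(k\ge3). \tag{14}$$
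Choose $K=K(\alpha)\ge1$ such that
$$81C_1/K\le1/4,\qquad C_1(e^{\vartheta_3}/K)^{1/4}\le1/4,\qquad 648C_1/\sqrt K\le1/2 .$$

*Case 1: $K<\mu_1\le R^2/4$.* By (14), $\sqrt{\mu_2}\le81R/K$ and $\mu_3^2\le e^{\vartheta_3}/K$. So (8) gives
$$r\le R/2+R/4+S/4\le\max(S,R).$$

*Case 2: $\mu_1>\max(K,R^2/4)$.* Now $R>\sqrt K$ and $\sqrt{\mu_3}\le\sqrt{\mu_2}\le324/R$. Since $S\ge1$, (8) gives $r\le R+648C_1S/R$. If $S<2R$, this is at most $R+1296C_1$. If $S\ge2R$, it is at most $S/2+S/2=S$.

*Case 3: $\mu_1\le K$.* Let $k_0$ be the number of $\mu_j$ exceeding 1, and let $t=\sum_{j\le k_0}\log\mu_j$. By (14), $t\le t_0:=\max(2\log K,\vartheta_3)$. Since $\mu-1\le\mu\log\mu$, we have $\sum_j(\mu_j-1)_+\le Kt$. Then (7) with $\nu=1$ gives
$$r\le S+C_1Kt. \tag{15}$$

The three cases prove (4).

For (5), suppose $S\ge2R$. Cases 1 and 2 give $r\le S$, so only Case 3 remains. Put $K'=4C_1(K+1)e^{2t_0}$ and $k=\lfloor S/K'\rfloor$. If $k<3$, then $S$ is bounded and (5) follows from (4) by enlarging $C$. If $k\ge3$ and $t\le2\vartheta_k$, the required bound follows from (15).

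Suppose finally that $k\ge3$ and $t>2\vartheta_k$. Then $k_0<k$, since otherwise $t\le\vartheta_{k_0}\le\vartheta_k$. Hence $\mu_k\le1$ and
$$e^t\mu_k^k\le\mu_1\cdots\mu_k\le e^{t/2}.$$
Thus $\mu_k\le\nu:=e^{-t/(2k)}$, and
$$\sum_j(\mu_j-\nu)_+\le Kt+k(1-\nu)\le(K+1)t .$$
Also $\nu^{-1/2}\le e^{t_0}$ and $1-\sqrt\nu\ge e^{-t_0}t/(4k)$. By (7) and the choice of $k$,
$$r\le S-t\Big\{\frac{Se^{-t_0}}{4k}-C_1(K+1)e^{t_0}\Big\}\le S .$$
This completes the proof. ∎

### A.5 Proof of Proposition 1

The functions $h_0=1$ and $h_k=(S_0-1)z(2\log M)^{-1/2}u_k$ form an orthonormal basis of $H$. As $M\to\infty$ we have $\sigma\to1$. For $a,a'>0$,
$$\Big\|a\xi_0+a'\sum_{k\ge1}\xi_kh_k\Big\|_\infty\to a|\xi_0|+a'(S_0-1)z\quad\text{in probability},$$
because both $\max_{k\ge1}\xi_k$ and $-\min_{k\ge1}\xi_k$ are asymptotic to $\sqrt{2\log M}$. In particular, $S\to S_0$.

Let $0<\varepsilon'\le\varepsilon$, let $f_1$ be Huber's least informative density for $\varepsilon'$, and put $b=\beta/(1-\varepsilon')$. Then
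$$f=b\,f_1\otimes\phi_M+(1-b)\phi_{M+1,s}\in\mathcal F_{M+1},\qquad I(f)\preceq b\operatorname{diag}\{I(f_1),1,\dots,1\}+s^{-2}\mathbb I .$$
Use this density in (3), and let first $s$ and then $M$ tend to infinity. Theorem 2 gives
$$\liminf_M\,w^*/w_0\ge R(\varepsilon')+(S_0-1)\sqrt{1-\varepsilon'}. \tag{16}$$

For (a), take $\varepsilon'=\varepsilon$ and use $R\sqrt\beta\ge1$.

For (b), choose $\varepsilon'$ with $c_{\varepsilon'}=c:=\sqrt{2S_0}$. Then $\varepsilon'\le\varepsilon$, since $c_\varepsilon$ decreases in $\varepsilon$. By (2) and Mills' inequality $\phi_1(c)\le(c+1/c)\Phi(-c)$, we have $\varepsilon'/(1-\varepsilon')\le\Phi(-c)/S_0$. Hence
$$\sqrt{1-\varepsilon'}\ge1-\frac{\Phi(-c)}{2S_0},\qquad R(\varepsilon')=\{1-2\Phi(-c)\}^{-1/2}\ge1+\Phi(-c).$$
Substituting in (16) proves (b). ∎

### A.6 Proof of Proposition 2

Choose $M=\lfloor(N_m+1)/p\rfloor$ B-splines $B_1,\dots,B_M$ whose positivity sets are disjoint intervals of length $p/(N_m+1)$. For large $n$, each interval contains a design point. Fix $s$ with $\psi_0(s)>0$. Under $Q$, let the error equal $\pm s$ on each interval, with independent fair signs, and zero elsewhere.

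Let $L_0$ be the Lipschitz constant of $\psi_0$. By (6),
$$nL_0\|\hat m-m\|_\infty\ge\max_{k\le M}|W_k|,\qquad W_k=\frac{\sum_{i,j}\psi_0(e_{ij})B_k(j/N)}{\sum_jB_k(j/N)} .$$
Condition on the set of outliers and on the clean curves. With probability tending to one, the number $n'$ of outliers is at least $\varepsilon n/2$. The $W_k$ are then independent, and each is a constant plus $\psi_0(s)$ times a sum of $n'$ fair signs.

By symmetry, the Berry–Esseen theorem and $M\le n^{1/3}$, for large $n$ the conditional probability satisfies
$$P\big(|W_k|\ge\psi_0(s)\sqrt{n'\log M}\big)\ge\Phi(-\sqrt{\log M})-n'^{-1/2}\ge M^{-2/3}.$$
The conditional probability that none of these events occurs is at most $\exp(-M^{1/3})$, which tends to zero. ∎
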